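# Epi-convergent discretization of nonconvex Bolza problems with finite Lagrangians: a dimension dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the infimum of $\int f(x,u,\nabla u)\,dx$, over maps from a $d$-dimensional cube to $\mathbb R^m$ with smooth Dirichlet data, is a limit of values of discrete problems. The Lagrangian is finite, continuous, and bounded below by $c|\nabla u|^p$ with $p>d$. Neither convexity nor an upper growth condition is assumed. If $d=1$ or $m=1$, an explicit finite element scheme Mosco epi-converges to the convexified functional, and its values converge to the original infimum. If $d,m\ge2$, we construct a $C^\infty$ Lagrangian, strongly elliptic when $m\ge3$, whose infimum is not a Borel function of a constant boundary datum. Hence no method with Borel dependence on that datum converges for all its values, even with iterated limits. In the same dimensions, the smooth Lagrangians having a Lavrentiev gap form a non-Borel set.

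**Keywords** Problem of Bolza · Discrete approximations · Epi-convergence · Lavrentiev phenomenon · Analytic sets

## 1 Introduction and problem formulation

This paper deals with the Bolza problem with a finite Lagrangian in any number of independent variables. Let $\Omega:=(0,1)^d$, $p>d$, and $g\in C^2(\overline\Omega;\mathbb R^m)$. The problem is to

$$\text{minimize}\quad J[u]:=\int_\Omega f(x,u(x),\nabla u(x))\,dx,\qquad u\in g+W^{1,p}_0(\Omega;\mathbb R^m).\tag{1.1}$$

Throughout, $f\colon\overline\Omega\times\mathbb R^m\times\mathbb R^{m\times d}\to\mathbb R$ is continuous and

$$f(x,y,\xi)\ge c|\xi|^p\quad\text{for some }c>0.\tag{1.2}$$

Admissible maps are identified with their continuous representatives. We write $f^{**}$ for the convex envelope of $f$ in $\xi$, and $J^{**}$ for its integral. All functionals equal $+\infty$ outside their admissible classes.

Recall that functionals $J^k$ on $W^{1,p}$ *Mosco epi-converge* to $I$ if, for every $u$,

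$$\liminf_{k\to\infty}J^k[u^k]\ge I[u]\quad\text{whenever }u^k\to u\text{ weakly},\tag{1.3}$$

$$\limsup_{k\to\infty}J^k[u^k]\le I[u]\quad\text{for some }u^k\to u\text{ strongly}.\tag{1.4}$$

For equicoercive sequences this implies $\inf J^k\to\min I$; see [1].

Mordukhovich and Pennanen [15] gave sufficient conditions for such convergence of the Euler discretization when $d=1$. They used convexity for (1.3) and an upper growth condition for (1.4), and in [15, Remark 3.4] they proposed an extension to finite elements in higher dimensions. Without upper growth, the infimum over Lipschitz maps may exceed $\inf J$ [14]. This is the *Lavrentiev gap*, and in its presence conforming finite elements with exact integration miss the infimum.

Several modified methods overcome the gap under convexity or polyconvexity assumptions. They include the decoupling method of Ball and Knowles [5], truncation [12], penalization [8], and nonconforming elements [2,16]. For nonconvex scalar problems, conditions excluding the gap are given in [6,7]. Relaxation under (1.2) alone was studied by Sychev [17] and by Mandallena and Sychev [13], whose general theory depends on a condition for matching boundary values.

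Our *main goal* is to decide whether (1.1) has any convergent discretization at all. A negative answer needs a definition of a method, and we use a very permissive one. Fix $f$, take the constant boundary datum $g\equiv se_1$, and put

$$v(s):=\inf\{J[u]\mid u=se_1\text{ on }\partial\Omega\},\qquad s\in\mathbb R.\tag{1.5}$$

A *Borel scheme* is any sequence of Borel functions $v_k(s)$ offered as approximations to $v(s)$. It may be tailored to $f$ and need not be computable. An example is

$$v_k(s)=\inf\{J^k(s,w)\mid w\in\mathbb R^{N_k}\}\quad\text{with }J^k\text{ jointly lower semicontinuous},\tag{1.6}$$

since the sets $\{v_k<t\}$ are then $\sigma$-compact.

We prove that every Lagrangian of the above class has a convergent Borel scheme *if and only if* $\min\{d,m\}=1$. The positive half combines familiar relaxation and regularization arguments. The negative half, Theorem 4.1, is the main result. It rests on the fact that, for $d,m\ge2$, a smooth finite Lagrangian can impose an *exact* state constraint on all maps of low energy, as an extended-real-valued one does. We know of no earlier obstruction of this kind for unconstrained variational integrals.

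Section 2 constructs the convergent scheme. Section 3 prepares the tools for the vectorial case. Section 4 proves the main theorem and derives its consequences for discretization and for the Lavrentiev gap.

## 2 Epi-convergence for one variable or one unknown

We begin with relaxation. The argument uses almost everywhere differentiability in the manner of [17] and is included for completeness.

**Lemma 2.1** (relaxation without upper growth) *If $\min\{d,m\}=1$, then $\inf J=\inf J^{**}$.*

*Proof* Fix $\varepsilon>0$ and an admissible $u$ with $F:=f^{**}(\cdot,u,\nabla u)\in L^1$. Let $\tilde f$ denote either $f$ or $f^{**}$.

Suppose that almost every point lies in arbitrarily small open sets $D\Subset\Omega$ with $|\partial D|=0$ and $|D|\ge c_d(\operatorname{diam}D)^d$. Suppose also that each $D$ carries a Lipschitz map $w_D$, equal to $u$ on $\partial D$, with

$$\int_D\tilde f(x,w_D,\nabla w_D)\,dx\le\int_D(F+\varepsilon)\,dx.\tag{2.1}$$

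By Vitali's theorem, countably many disjoint such sets cover almost all of $\Omega$. By (1.2), the series $u+\sum_D(w_D-u)1_D$ converges in $W^{1,p}$. Its sum is admissible and has $\tilde f$-energy at most $J^{**}[u]+\varepsilon$. We use this observation twice.

First take $\tilde f=f^{**}$, which is upper semicontinuous as an infimum of convex combinations of translates of $f$. Since $p>d$, almost every $x_0$ is both a point of differentiability of $u$ and a Lebesgue point of $F$. If $d=1$, let $w_D$ be the chord of $u$ on $D=(x_0-t,x_0+t)$. If $m=1$, put

$$w_D(x):=u(x_0)+\nabla u(x_0)(x-x_0)+\eta(t-|x-x_0|_\infty),\qquad D:=\{|x-x_0|_\infty<3t,\ w_D>u\}.$$

For fixed $\eta>0$ and small $t$, the set $D$ lies between the cubes about $x_0$ of half-sides $t/2$ and $2t$. Its boundary is null for all but countably many $t$. Choosing $\eta$ and then $t$ small gives (2.1). We may therefore assume that $u$ is affine near almost every point.

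Now take $\tilde f=f$ and $Q:=(-\frac12,\frac12)^d$. When $\min\{d,m\}=1$, one has

$$f^{**}(x,y,\xi)=\inf\Big\{\int_Qf(x,y,\xi+\nabla\psi(x'))\,dx'\ \Big|\ \psi\in W_0^{1,\infty}(Q;\mathbb R^m)\Big\};$$

see [9, Chaps. 5 and 6]. Let $x_0$ be a Lebesgue point of $F$ near which $u$ is affine, and choose $\psi$ nearly optimal at $(x_0,u(x_0),\nabla u(x_0))$. For small $r$, the map $w_D:=u+r\psi((\cdot-x_0)/r)$ satisfies (2.1) on $D:=x_0+rQ$. Thus $\inf J\le\inf J^{**}$, and the reverse inequality is obvious. □

For $\lambda\ge1$ define

$$\ell_\lambda(x,y,\xi):=\sup_{|q|\le\lambda}\ \inf_{x',y',\xi'}\big\{f(x',y',\xi')+q\cdot(\xi-\xi')+\lambda|x-x'|+\lambda|y-y'|\big\},$$

$$L_\lambda(x,y,\xi):=\max\{\ell_\lambda(x,y,\xi),\,c|\xi|^p\}.$$

The function $\ell_\lambda$ is convex in $\xi$ and $\lambda$-Lipschitz in each argument. For fixed $q$, the function $\inf_{\xi'}\{f(x,y,\xi')-q\cdot\xi'\}$ is continuous and bounded below, so its Lipschitz envelopes increase to it. Consequently $\ell_\lambda\uparrow f^{**}$ and $L_\lambda\uparrow f^{**}$ as $\lambda\to\infty$.

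For $k\ge3$, take the standard simplicial subdivision of the grid of step $1/k$. Let $b^k(x)$ be the barycenter of the simplex containing $x$. Let $X^k$ consist of the continuous piecewise affine maps equal to $g$ at the boundary nodes, and set

$$J^k[u]:=\int_\Omega L_{\log k}\big(b^k(x),u(b^k(x)),\nabla u(x)\big)\,dx,\qquad u\in X^k.\tag{2.2}$$

For constant boundary data this is a scheme of type (1.6).

**Theorem 2.2** (epi-convergence of an explicit scheme) *For all $d$ and $m$, the functionals (2.2) Mosco epi-converge to $J^{**}$. If $\min\{d,m\}=1$, or if $f$ is convex in $\xi$, then $\min J^k\to\inf J$.*

*Proof* Let $u^k\in X^k$ converge weakly to $u$. The convergence is uniform, so $u$ is admissible. For fixed $\lambda$, the Lipschitz property and convexity give

$$\liminf_k J^k[u^k]\ge\liminf_k\int_\Omega L_\lambda(x,u,\nabla u^k)\,dx\ge\int_\Omega L_\lambda(x,u,\nabla u)\,dx.$$

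Letting $\lambda\to\infty$ proves (1.3).

To prove (1.4), let $u=g+w$ be admissible with $F:=f^{**}(\cdot,u,\nabla u)\in L^1$. Extend $F$ by zero and $w$ by odd reflections. Let $\rho_\delta$ be a radial mollifier of radius $\delta:=k^{-1/2}$. Then $\tilde u^k:=g+\rho_\delta*w$ equals $g$ on $\partial\Omega$, and $\|\tilde u^k\|_{W^{2,p}}\le C/\delta$. Its nodal interpolant $u^k\in X^k$ therefore satisfies

$$\|u^k-\tilde u^k\|_{W^{1,p}}\le C\delta,\qquad\|u^k-u\|_\infty\le C\delta^{1-d/p},$$

and $u^k\to u$ strongly.

At distance greater than $\delta$ from $\partial\Omega$ we have $\nabla\tilde u^k=\rho_\delta*\nabla u+O(\delta)$. There Jensen's inequality and the Hölder continuity of $u$ yield

$$\ell_{\log k}(b^k,u^k\circ b^k,\nabla u^k)\le\rho_\delta*F+C\log k\,\big(\delta^{1-d/p}+|\nabla u^k-\nabla\tilde u^k|\big).$$

On the remaining layer, the left-hand side is at most $C\log k\,(1+|\nabla u^k|)$, whose integral over the layer is $O(\delta^{1-1/p}\log k)$. Moreover, $c|\nabla u^k|^p\to c|\nabla u|^p\le F$ in $L^1$. Hence the integrand in (2.2) is at most $F+e_k$ with $e_k\to0$ in $L^1$, which gives (1.4).

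The functionals $J^k$ are equicoercive. Thus $\min J^k\to\min J^{**}$, and Lemma 2.1 completes the proof. □

## 3 Rigidity and oscillation of gradients

From now on $d,m\ge2$. We identify $\mathbb R^2\times\{0\}\subset\mathbb R^m$ with $\mathbb C$. The first two components of $u$ are denoted by $u'$, and the first two rows of $\xi$ by $\xi'\in\mathbb C^d$. Put

$$Px:=x_1+\mathrm ix_2,\qquad\tau(\xi):=\tfrac12(\xi_{11}+\xi_{22}),\qquad\det\xi:=\xi_{11}\xi_{22}-\xi_{12}\xi_{21}.$$

Then $\tau(P)=\det P=1$ and $|\xi|\ge\sqrt2\,|\tau(\xi)|$. The mean over a ball $B$ is written $\langle\cdot\rangle_B$, and the center of $B$ is $x_B$. Fix a smooth convex nondecreasing function $\sigma\colon\mathbb R\to[0,\infty)$ vanishing exactly on $(-\infty,0]$.

The first lemma is a form of the rigidity of two incompatible gradients, due to Ball and James [3,4].

**Lemma 3.1** (no mixing of two gradients) *There are $\varepsilon\in(0,\frac1{10}]$ and a smooth rank-one convex function $\Psi\colon\mathbb C^d\to[0,\infty)$ such that:*

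(a) *$\Psi(\xi)=0$ if $\operatorname{dist}(\xi,\{0,P\})\le2\varepsilon$.*

(b) *Let $B$ be a ball, let $w\in W^{1,2}(B;\mathbb C)$, and let $z\colon B\to\mathbb C\setminus\{0\}$ be continuous with $|z/z(x_B)-1|\le\varepsilon$. If $\langle\Psi(\nabla w/z)\rangle_B\le1$, then $\langle\tau(\nabla w/z(x_B))\rangle_B\ne\frac12$.*

*Proof* We claim that for some $\varepsilon_0>0$,

$$\langle\operatorname{dist}^2(\nabla w,\{0,P\})\rangle_B\le2\varepsilon_0\quad\Longrightarrow\quad\langle\tau(\nabla w)\rangle_B\neq\tfrac12.\tag{3.1}$$

By scaling we may take the unit ball. If the claim fails, there are maps $w_n$ of mean zero and indicator functions $\chi_n$ with $\nabla w_n-\chi_nP\to0$ in $L^2$ and $\langle\chi_n\rangle_B\to\frac12$. A weak subsequential limit satisfies $\nabla w=\theta(x)P$. Then $w_1$ depends only on $x_1$ and $w_2$ only on $x_2$. So $\theta$ is constant, and $\theta=\frac12$.

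The identity $\det\nabla w=\partial_1(w_1\partial_2w_2)-\partial_2(w_1\partial_1w_2)$ shows that $\det\nabla w_n\to\frac14$ in distributions. But $\det\nabla w_n-\chi_n\to0$ in $L^1$, so the limit is also $\frac12$. This contradiction proves (3.1).

For $\delta>0$ set

$$\Psi_\delta(\xi):=\sigma\big(|\xi-\tau(\xi)P|^2-\delta\big)+\sigma\big(\tau(\xi)^2-\tau(\xi)-\delta\big)+\sigma\big(\tau(\xi)-\det\xi-\delta\big).$$

This function is rank-one convex, vanishes near $0$ and $P$, and grows at least quadratically. Its compact zero set decreases to $\{0,P\}$ as $\delta\downarrow0$. We can therefore choose $\delta$ small, then $\varepsilon$ small, and then $C$ large, so that $\Psi:=C\Psi_\delta$ satisfies (a) and

$$\operatorname{dist}^2(\lambda\xi,\{0,P\})\le\varepsilon_0(1+\Psi(\xi))\quad\text{for all }\xi\text{ and all }\lambda\in\mathbb C\text{ with }|\lambda-1|\le\varepsilon.$$

Taking $\lambda=z(x)/z(x_B)$ and using (3.1) gives (b). □

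We keep this $\varepsilon$ fixed. The next lemma places a large conformal gradient along a segment while disturbing only a set of small measure.

**Lemma 3.2** (large gradients in a thin tube) *Let $a\ne b$ be points of $\Omega$, and let $M,\eta>0$. There is $V\in C_c^\infty(\Omega;\mathbb C)$ such that:*

(a) *$|\operatorname{supp}V|\le\eta$, $|V|\le\eta$, and $|\nabla V|\le C_dM$, where $C_d$ depends only on $d$.*

(b) *$V=0$ where $(x-a)\cdot(b-a)\le0$.*

(c) *On $[a,b]$ one has $\nabla V=\nu P$ for a complex function $\nu$ with $\nu(b)=M$. At each $x\in[a,b]$, either $|\nu(x)|=M$, or else $|x-a|\le\eta$ and $\operatorname{Re}\nu(x)\ge0$.*

*Proof* Write $x=a+te+x^\perp$ with $e:=(b-a)/|b-a|$ and $x^\perp\perp e$. Put $r:=|b-a|/(2\pi n)$ for a large integer $n$.

Fix a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $\gamma_0(t):=\int_0^t\chi(t')e^{\mathrm it'}dt'$ is bounded. Set

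$$\gamma(t):=Mr\,\gamma_0(t/r)\big(1-\chi(t/r-2\pi n-1)\big),$$

$$V(x):=\big(1-\chi(|x^\perp|/r-1)\big)\big(\gamma(t)Pe+\dot\gamma(t)Px^\perp\big).$$

The support of $V$ lies within distance $O(r)$ of $[a,b]$. Also $|\gamma|\le CMr$, $|\dot\gamma|\le CM$, and $|\ddot\gamma|\le CM/r$. This gives (a) for large $n$, and (b) is clear.

On $[a,b]$ we have $\nabla V=M\chi(t/r)e^{\mathrm it/r}P$, which gives (c). □

We also need a penalty that is positive at zero but can be avoided by small oscillations.

**Lemma 3.3** (a penalty avoided by oscillation) *There are a smooth $G\colon\mathbb R^{m\times d}\to\mathbb R$ and a smooth periodic $\psi\colon\mathbb R^d\to\mathbb R^m$ with*

$$G(0)>0,\qquad G(\nabla\psi)\le0,\qquad|\nabla\psi|\le\varepsilon/4,\qquad G(\xi)\le0\ \text{ if }|\xi+P|\le\tfrac12.$$

*If $m\ge3$, then $G$ can be chosen rank-one convex.*

*Proof* For $m=2$ take $G(\xi):=(\varepsilon/4)^2-|\xi|^2$ and $\psi(x):=(\varepsilon/4)e^{\mathrm ix_1}$.

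For $m\ge3$ we use the example of Šverák [18], with its first two rows interchanged. It provides a rank-one convex polynomial $q$ of the upper left $3\times2$ block, with $q(0)=0$, such that $q(\nabla\psi_0)$ has mean $\bar q<0$ for

$$\psi_0(x):=(\sin x_2,\ \sin x_1,\ \sin(x_1+x_2),\ 0,\dots,0).$$

Note that $\tau(\nabla\psi_0)=0$. Let $\theta(x_1,x_2)$ be a periodic solution of $\Delta\theta=\bar q-q(\nabla\psi_0)$. With $\kappa:=\varepsilon/16$ and $L$ large, put

$$G(\xi):=q(\xi/\kappa)-\bar q/2+L\tau(\xi),\qquad\psi:=\kappa\psi_0+\tfrac2L(\partial_1\theta,\partial_2\theta,0,\dots,0).$$

Then $G(0)=-\bar q/2$, $G(\nabla\psi)=\bar q/2+O(1/L)$, and $|\nabla\psi|\le\varepsilon/8+O(1/L)$. Finally, $\tau\le-\frac12$ on the compact set $\{|\xi+P|\le\frac12\}$, so $G\le0$ there for large $L$. □

Let $\mathcal C$ be the middle-thirds Cantor set. A set $A\subset\mathcal C$ is *analytic* if it is the projection of a closed subset of $\mathcal C\times\mathbb N^{\mathbb N}$. By Souslin's theorem, some analytic subsets of $\mathcal C$ are not Borel [11, Sect. 14].

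**Lemma 3.4** (coding by closed constraints) *For every analytic $A\subset\mathcal C$ there are a compact set $K\subset\mathcal C\times(\mathcal C+3)\times\{0\}\subset\mathbb R^m$, numbers $t_1,t_2,\dots$, and closed sets $K_l\supset K$ in $\mathbb R^m$ such that:*

(a) *$s\in A$ if and only if some $y\in K$ satisfies $y_1=s$ and $y_2\ne t_l$ for all $l$.*

(b) *If $y\in K$ and $y_2\ne t_l$, then $y$ is interior to $K_l$.*

(c) *If $y\in K$ and $y_2=t_l$, then $\{y\}$ is a connected component of $K_l$.*

*Proof* The points of $\mathcal C$ with infinitely many ternary digits $2$ form a copy of $\mathbb N^{\mathbb N}$ with countable complement. Translate this copy by $3$, and enumerate its complement in $\mathcal C+3$ as $(t_l)$. Take a relatively closed subset of the product that projects onto $A$, and let $K$ be its closure. This gives (a).

For each $l$ choose $r_n\downarrow0$ with $t_l\pm r_n\notin\mathcal C+3$, and put

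$$Z_l:=\{t_l\}\cup\{t_l\pm r_n\mid n\in\mathbb N\},\qquad K_l:=\{y\mid\operatorname{dist}(y,K)\le\operatorname{dist}(y_2,Z_l)\}.$$

Assertion (b) holds because $Z_l$ is closed and meets $\mathcal C+3$ only at $t_l$.

The set $K_l$ misses the hyperplanes $y_2=t_l\pm r_n$. A connected subset of $K_l$ that meets $\{y_2=t_l\}$ therefore lies in this hyperplane, and hence in $K$. Since $K$ is totally disconnected, (c) follows. □

## 4 Nonexistence of convergent discretizations

We can now state the main result.

**Theorem 4.1** (analytic sets as sublevel sets of the value function) *Let $d,m\ge2$ and $p>d$, and let $A\subset\mathcal C$ be analytic. There is a $C^\infty$ Lagrangian $f$ satisfying (1.2) with the following properties.*

(i) *The value function (1.5) satisfies $v(s)\le\frac12$ for $s\in A$, and $v(s)=1$ for $s\in\mathbb R\setminus A$.*

(ii) *For every $s$, the minimum of $J$ over Lipschitz maps with boundary value $se_1$ equals $1$.*

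(iii) *If $m\ge3$, then $f$ is strongly elliptic:*

$$f_{\xi\xi}(x,y,\xi)[a\otimes b,a\otimes b]\ge c|a|^2|b|^2\qquad(a\in\mathbb R^m,\ b\in\mathbb R^d).$$

The proof builds a dense chain of ever thinner tubes. By Lemma 3.1, a map of energy below $1$ must have a large gradient along the whole chain. Penalties acting only at large gradients then enforce the constraints of Lemma 3.4 exactly.

*Proof* **Step 1: geometry and the initial term.** Let $\omega$ be the open ball of radius $\frac14$ about the center $a_*$ of $\Omega$. Put $a_{2l}:=a_*+4^{-l-2}e_1$ for $l\ge0$. Choose the points $a_{2l+1}$ dense in $\Omega$ and off the line $a_*+\mathbb Re_1$. Fix $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\omega$.

Choose $M_0\ge2$ with $4|\nabla\zeta|\le\varepsilon M_0/2$. Choose $U^0\in C_c^\infty(\Omega;\mathbb C)$ with $|U^0|\le1$ and $\nabla U^0=M_0P$ on a ball $N_0\subset\omega$ centered at $a_0$. Put

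$$E(\xi):=c\big((1+|\xi|^2)^{p/2}-1\big)\ge c|\xi|^p,$$

where $c>0$ is so small that $\int_\Omega E(\nabla(U^0+\alpha\zeta e_2))\,dx\le\frac14$ for all $\alpha\in[3,4]$.

For a ball $N_j$ centered at $a_j$, write

$$N_j^-:=\{x\in N_j\mid(x-a_j)\cdot(a_{j+1}-a_j)<0\}.$$

By Morrey's inequality there is a ball $B_0\Subset N_0^-$ on which every $u$ with $\int_\Omega E(\nabla u)\,dx<1$ has oscillation below $\frac12$.

Take nonnegative functions $\beta\in C_c^\infty(B_0)$ with $\int\beta=1$ and $\beta_0\in C_c^\infty(N_0)$ with $\beta_0\ge1/|B_0|$ on $B_0$. Let $\phi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set

$$f_0:=E(\xi)+\beta(x)\phi(y_2)+\beta_0(x)\big(1-\phi(4y_2)\big)|\xi-M_0P|^2.$$

**Step 2: the chain of tubes.** For $j\ge1$ we construct numbers $M_j$, maps $U^j\in C_c^\infty(\Omega;\mathbb C)$, balls $N_j\subset\Omega$ centered at $a_j$, balls $B_j\Subset N_j^-$, and smooth functions $f_j\ge f_{j-1}$.

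Write $z_j:=\frac12(\partial_1-\mathrm i\partial_2)U^j$, so that $z_jP$ is the orthogonal projection of $\nabla U^j$ onto $\mathbb CP$. We maintain

$$|\nabla U^j-M_jP|<\varepsilon M_j/2\ \text{ on }N_j,\qquad|z_j/z_j(x_{B_j})-1|\le\varepsilon\ \text{ on }B_j.\tag{4.1}$$

These conditions hold for $j=0$. At each even stage $j=2l\ge2$ we also construct a ball $D_l$ and a weight $\mu_l\ge0$.

*(a) The new tube.* Choose $M_j\ge2M_{j-1}$ with $\|\nabla U^{j-1}\|_\infty<\varepsilon M_j/2$. For a continuous function of $(x,y,\xi)$, let $\|\cdot\|_j$ denote its maximum on

$$\overline\Omega\times\{|y|\le8\}\times\{|\xi|\le(C_d+1)M_j\}.$$

Apply Lemma 3.2 to $a_{j-1}$, $a_j$, and $M_j$ to obtain $V^j$. Take $\eta\le2^{-j}$ smaller than the radius of $N_{j-1}$, and so small that

$$|\operatorname{supp}V^j|\,\|f_{j-1}\|_j\le2^{-j-3},\qquad\int_{\operatorname{supp}V^j}\mu_l\le2^{-j}\int\mu_l\quad(2\le2l<j).\tag{4.2}$$

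Put $U^j:=U^{j-1}+V^j$. Since $\nabla V^j(a_j)=M_jP$, we can choose $N_j$ of radius at most $1/j$, and then $B_j$, so that (4.1) holds.

*(b) The propagation term.* Consider the open set

$$R_j:=\{x\in\Omega\mid|z_j|>M_{j-1}/2,\ |\nabla U^j-z_jP|<\varepsilon|z_j|\}.$$

It contains every point where $|\nabla U^j-zP|\le\varepsilon|z|/2$ for some $z\in\mathbb C$ with $|z|\ge M_{j-1}$. In particular it contains the following sets.

- The ball $N_j$, by (4.1).
- The half-ball $N_{j-1}^-$, where $U^j=U^{j-1}$ by Lemma 3.2(b).
- The segment $[a_{j-1},a_j]$. In the two cases of Lemma 3.2(c), take $z=\nu$ and $z=M_{j-1}+\nu$, respectively.

Hence $B_{j-1}$ and $B_j$ lie in one component of $R_j$.

Call a ball $B\Subset R_j$ *regular* if $|z_j/z_j(x_B)-1|\le\varepsilon$ on $B$. Both $B_{j-1}$ and $B_j$ are regular. Join them by a continuous path of regular balls: shrink the first, move its center along a path in $R_j$, and expand it to the second.

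Choose a nonnegative $\beta_j\in C_c^\infty(R_j)$ with $\beta_j\ge1/|B|$ on each ball $B$ of this path. Define

$$\Pi_j(x,\xi):=\beta_j(x)\,\Psi(\xi'/z_j(x)),$$

extended by zero for $x\notin R_j$.

*(c) The oscillation term.* For odd $j$ put $T_j:=0$. For $j=2l$ choose a ball $D_l\subset N_j$ centered at $a_j$, of radius at most $4^{-l-3}$, such that

$$|D_l|\,\|f_{j-1}+\Pi_j\|_j\le2^{-j-3}.\tag{4.3}$$

Choose a nonnegative $\mu_l\in C_c^\infty(D_l)$ with $\sigma(G(0))\int\mu_l=2$, and put

$$T_j(x,\xi):=\mu_l(x)\,\sigma\Big(G\Big(\frac{\xi-\nabla U^j(x)}{M_j}\Big)\Big).$$

The stage is completed by setting $f_j:=f_{j-1}+\Pi_j+T_j$.

**Step 3: the Lagrangian.** Since $f_{j-1}\ge c|\xi|^p$, (4.2) gives $c\|\nabla V^j\|_p^p\le2^{-j-3}$. Thus $U^j$ converges, uniformly and in $W_0^{1,p}$, to a map $U$.

The closed balls $\overline D_l\subset\omega$ are disjoint, have collinear centers, and converge to $a_*$. Since $d\ge2$, the set

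$$\omega^\circ:=\omega\setminus\Big(\{a_*\}\cup\bigcup_l\overline D_l\Big)$$

is open and connected. Its closure contains $\partial\omega$ and every $\partial D_l$.

With $K$ and $K_l$ from Lemma 3.4, consider the constraints

$$\begin{aligned}
y_1-U_1(x)&\in\mathcal C&&\text{if }x\in\Omega\setminus\overline\omega,\\
y-U(x)&\in K&&\text{if }x\in\omega^\circ,\\
y-U(x)&\in K_l&&\text{if }x\in D_l.
\end{aligned}\tag{4.4}$$

The pairs $(x,y)$ violating (4.4) form an open set. Let $h\in C^\infty(\mathbb R^d\times\mathbb R^m)$ be nonnegative and positive exactly on this set. Define

$$f:=f_0+\sum_{j\ge1}(\Pi_j+T_j+H_j),\qquad H_j:=\frac{j\,\sigma(|\xi|^2-M_j^2/4)}{|B_j|\,\sigma(M_j^2/5)}\,h(x,y).$$

The term $\Pi_j$ vanishes for $|\xi|\le\varepsilon M_{j-1}$, by Lemma 3.1(a). The term $T_j$ vanishes for $|\xi|\le M_j/4$, by (4.1) and Lemma 3.3. The term $H_j$ vanishes for $|\xi|\le M_j/2$. So the sum is locally finite, and $f$ is smooth and satisfies (1.2).

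For $m\ge3$ all terms are rank-one convex in $\xi$, and $E_{\xi\xi}\ge cI$. This proves (iii). For every $m\ge2$ we have $f(x,se_1,0)=\beta(x)$, and hence

$$J[se_1]=1\quad\text{for all }s.\tag{4.5}$$

**Step 4: if $s\in A$, then $v(s)\le\frac12$.** Take $y\in K$ as in Lemma 3.4(a). For $j=2l\ge2$ choose $\chi_l\in C_c^\infty(D_l;[0,1])$ equal to $1$ near $\operatorname{supp}\mu_l$, and put

$$\psi^j(x):=M_j\chi_l(x)\psi(nx)/n.$$

Take $n=n(j)$ so large that

$$|\psi^j|\le2^{-j},\qquad|\nabla\psi^j|\le\varepsilon M_j/2,\qquad y+\psi^j(x)\in K_l\ \text{ for all }x.$$

The last condition is possible by Lemma 3.4(b). Let $\psi^j:=0$ for odd $j$, and define

$$u^0:=U^0+se_1+y_2\zeta e_2,\qquad u^j:=u^{j-1}+V^j+\psi^j.$$

The maps $\psi^j$ have disjoint supports in $\omega$, where $\nabla\zeta=0$. Therefore

$$|\nabla(u^j-U^j)|\le\varepsilon M_j/2.\tag{4.6}$$

Both $u^{j-1}+V^j$ and $u^j$ obey the bounds used to define $\|\cdot\|_j$.

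Write $J_j$ for the integral of $f_j$. On $N_0$ we have $u_2^0\ge2$ and $\nabla u^0=M_0P$. Thus $J_0[u^0]\le\frac14$.

Now pass from $u^{j-1}$ to $u^j$.

- Adding $V^j$ increases $J_{j-1}$ by at most $2^{-j-3}$, by (4.2).
- By (4.6), the gradient of $u^{j-1}+V^j$ is within $\varepsilon M_{j-1}/2$ of $\nabla U^j$. On $R_j$ it is therefore within $2\varepsilon|z_j|$ of $z_jP$. So $\Pi_j$ vanishes on this map.
- Adding $\psi^j$ increases the integral of $f_{j-1}+\Pi_j$ by at most $2^{-j-3}$, by (4.3).
- For $j=2l$ we have $\nabla(u^j-U^j)=M_j(\nabla\psi)(nx)$ on $\operatorname{supp}\mu_l$. So $T_j$ vanishes on $u^j$.

It follows that

$$J_j[u^j]\le\tfrac14+\sum_{i\ge1}2^{-i-2}=\tfrac12.$$

By (4.2) and (4.3), $u^j$ converges in $W^{1,p}$ to a map $u$ with boundary value $se_1$. Since $f_i\le f_j$ for $i\le j$, Fatou's lemma gives $J_i[u]\le\frac12$ for each $i$. The graph of $u$ satisfies (4.4), so every $H_j$ vanishes on $u$. Monotone convergence yields $J[u]\le\frac12$.

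**Step 5: low energy forces the constraints.** Let $u=se_1$ on $\partial\Omega$ and $J[u]<1$. Each nonnegative term of $f$ then has integral below $1$. We show by induction that

$$\langle\tau(\nabla u'/z_j(x_{B_j}))\rangle_{B_j}>\tfrac12\quad\text{for all }j\ge0.\tag{4.7}$$

Since $\int\beta\,\phi(u_2)<1$, we have $u_2>1$ somewhere in $B_0$. By the choice of $B_0$, $u_2>\frac12$ throughout $B_0$. The last term of $f_0$ now gives $\langle|\nabla u-M_0P|^2\rangle_{B_0}<1$. As $M_0\ge2$, (4.7) holds for $j=0$.

Assume (4.7) for $j-1$. Every ball $B$ of the path in Step 2(b) satisfies $\langle\Psi(\nabla u'/z_j)\rangle_B\le1$. The quantity $\langle\tau(\nabla u'/z_j(x_B))\rangle_B$ is continuous along this path, and by Lemma 3.1(b) it never equals $\frac12$. It starts above $\frac12$, because $z_j=z_{j-1}$ on $B_{j-1}$. This proves (4.7) for $j$.

From (4.1) and (4.7) we get

$$\langle|\nabla u|^2\rangle_{B_j}\ge\tfrac12|z_j(x_{B_j})|^2\ge\tfrac12(1-\varepsilon/2)^2M_j^2\ge\tfrac14M_j^2+\tfrac15M_j^2.$$

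In particular, $u$ is not Lipschitz. Together with (4.5), this proves (ii).

By Jensen's inequality, $\langle\sigma(|\nabla u|^2-M_j^2/4)\rangle_{B_j}\ge\sigma(M_j^2/5)$. The bound on the integral of $H_j$ therefore gives

$$\inf_{x\in B_j}h(x,u(x))\le1/j.$$

Every point of $\Omega$ is the limit of a subsequence of the shrinking balls $B_j$. By continuity, $h(x,u(x))=0$ throughout $\Omega$. Thus the graph of $u$ satisfies (4.4).

**Step 6: low energy implies $s\in A$.** The sets $\Omega\setminus\overline\omega$ and $\omega^\circ$ are connected, whereas $\mathcal C$ and $K$ are totally disconnected. Hence $u_1-U_1$ is constant on the first set, and equals $s$ by the boundary condition. Likewise $u-U$ equals a constant $y\in K$ on $\omega^\circ$. Continuity across $\partial\omega$ gives $y_1=s$.

Suppose that $y_2=t_l$ for some $l$. The set $(u-U)(\overline D_l)$ is a connected subset of $K_l$ containing $y$. By Lemma 3.4(c), $u=U+y$ on $D_l$. Thus $\nabla u=\nabla U^{2l}$ almost everywhere on $D_l\setminus\bigcup_{j>2l}\operatorname{supp}V^j$. By (4.2),

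$$J[u]\ge\int_\Omega T_{2l}(x,\nabla u)\,dx\ge\Big(1-\sum_{j\ge3}2^{-j}\Big)\sigma(G(0))\int\mu_l=\tfrac32,$$

a contradiction.

Lemma 3.4(a) now gives $s\in A$. In view of (4.5), $v(s)=1$ for $s\notin A$. This completes the proof of (i) and of the theorem. □

**Corollary 4.2** (dimension dichotomy) *Fix $d,m\ge1$ and $p>d$. The following are equivalent:*

(a) *$\min\{d,m\}=1$.*

(b) *For every continuous $f$ satisfying (1.2) and every $g\in C^2(\overline\Omega;\mathbb R^m)$, the values of the scheme (2.2) converge to $\inf J$.*

(c) *For every $C^\infty$ Lagrangian satisfying (1.2), some Borel scheme converges to $v(s)$ for all $s$.*

*If (a) fails, there is one smooth $f$ satisfying (1.2), strongly elliptic when $m\ge3$, such that every Borel function differs from $v$ by at least $\frac14$ at uncountably many points.*

*Proof* Theorem 2.2 gives (a)⇒(b), and (1.6) gives (b)⇒(c).

If (a) fails, apply Theorem 4.1 to a non-Borel analytic set $A$. Suppose a Borel function $\tilde v$ satisfied $|\tilde v-v|<\frac14$ outside a countable set. Then $A$ would differ from the Borel set $\{\tilde v<\frac34\}$ by a countable set, which is impossible. Pointwise limits of Borel functions are Borel, so (c) fails. □

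For this Lagrangian, no equicoercive discretization of type (1.6) can epi-converge, for all $s$, to $J$ or to its lower semicontinuous envelope.

Iterated limits in mesh, penalty, and truncation parameters do not help, because they preserve Borel measurability. This excludes towers of limits, in the spirit of Hansen [10], built on Borel operations. A jointly Borel randomized scheme cannot converge in probability for all $s$ either. The expectations of its outputs, truncated to $[0,1]$, would form a convergent Borel scheme.

The theorem also limits the search for exact criteria for the Lavrentiev gap.

**Corollary 4.3** (no Borel criterion for the Lavrentiev gap) *Let $d,m\ge2$ and $p>d$. Give the smooth Lagrangians satisfying (1.2) the topology of locally uniform convergence of all derivatives. Those having a Lavrentiev gap for zero boundary data form a non-Borel subset. For $m\ge3$, this remains true within the strongly elliptic Lagrangians.*

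*Proof* Take $f$ from Theorem 4.1 with $A$ non-Borel. The map $s\mapsto f(\cdot,\cdot+se_1,\cdot)$ is continuous. By (i) and (ii), the preimage of the set in question is $A$. □

**Remark 4.4** (scope of the negative results) The Lagrangian of Theorem 4.1 depends on $x$ and $u$ and is subject to no upper growth condition. There is thus no conflict with the extension proposed in [15, Remark 3.4], which retains such a condition. The theorem excludes convergence for *all* boundary data, but the data at which a given method fails may form a Lebesgue null set. We do not know whether the same obstruction occurs for integrands depending only on $\nabla u$, or for quasiconvex Lagrangians without upper growth.
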